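# Excluded Minors and Echo Chamber Formation under the FJ Model: A Linear Bound on the Number of Approximate Opinion Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Friedkin-Johnsen (FJ) model, a group of agents is known to agree exactly if all influence reaches it through one agent. Many networks have no such bottleneck. We ask whether topology can still force all agents into a few groups that agree approximately. Consider a convergent FJ model with $m$ stubborn agents, where each oblivious independent component counts as one more. We prove that if the underlying undirected graph has no $K_h$ minor, then the agents split into at most $C(h,\varepsilon)\,m$ groups, each of which agrees to within $\varepsilon$ for all initial opinions in $[0,1]$. The bound is independent of the number of agents, the edge directions, the weights and the stubbornness values. The condition is also necessary: every class of connected graphs that excludes no minor admits exponentially many groups in the worst case. For graphs of Euler genus $g$, we obtain the bound $65(m+g)/\varepsilon^2$, which is optimal up to a constant factor for planar graphs with $m\ge3$.

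## I. INTRODUCTION

Members of an echo chamber hold nearly the same view on issue after issue. In the FJ model [1], each final opinion is a weighted average of the initial opinions of the influential agents. Two agents therefore stay close on every issue exactly when they use nearly the same averaging weights. With $m$ stubborn agents, there is room for exponentially many substantially different weight vectors. *Which interaction topologies force society into only $O(m)$ camps, whatever the edge weights are?*

*Related Literature:* Topological conditions for exact cluster consensus under the FJ model appear in [2]. Shrinate and Tripathy [3] introduce Locally Topologically Persuasive (LTP) agents, which lie on every path from the influential agents to the agents they persuade. Shrinate, Tripathy and Behera [4] show that $m$ stubborn agents produce $m$ exact clusters precisely when the network splits into stubborn LTP agents and their persuaded sets. Equality of reachability probabilities for all weights is also studied for Markov chains [5]. These results concern exact agreement. They do not bound the number of clusters in, for example, a square grid with mutual interactions and $m\ge2$, which has no LTP agent.

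For shortest-path distances, excluding a minor gives bounded VC-dimension and linear packing-covering bounds for balls [6], [7]. Those arguments exchange pieces of shortest paths, whereas FJ influence sums over all walks. The closest result on such sums is due to Fomin [8], who expresses minors of walk matrices through loop-erased walks. He deduces total nonnegativity for planar networks whose terminals are suitably ordered on the boundary. We are not aware of an earlier bound, linear in $m$, on the number of approximately distinct absorption distributions of an arbitrary Markov chain on a planar or minor-free graph.

*Contributions:* Our results allow arbitrary degrees, one-way interactions and any placement of the stubborn agents.

- *Formation of approximate clusters:* An excluded minor forces $O(m)$ approximate clusters at every fixed accuracy (Theorem 1).
- *A necessary and sufficient condition:* For any class of connected graphs, the worst-case number of clusters is $O(m)$ if the class excludes a minor, and $2^{\Theta(m)}$ otherwise (Theorem 2).
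- *A sharp planar bound:* On planar graphs with $m\ge3$, the worst-case number is $\Theta(m/\varepsilon^2)$. The upper bound extends to all surfaces (Theorem 3).

**Organisation of the Paper:** Sec. II collects the published results that we use. Sec. III formulates the problem, Sec. IV states the results, and Sec. V concludes. The Appendix contains the proofs.

## II. NOTATIONS AND PRELIMINARIES

**Notations:** We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$, and $\mathbb 1$ for the all-ones vector. The submatrix of $M$ with rows $\alpha$ and columns $\alpha'$ is $M[\alpha,\alpha']$. Logarithms are natural. Implied constants are absolute unless stated otherwise.

**Graph Preliminaries:** A graph has a *$K_q$ minor* if it contains $q$ disjoint connected vertex sets, called *branch sets*, with an edge between every two. The minor has *depth* $r$ if each branch set induces a graph of radius at most $r$. A *balanced separator* of a $p$-vertex graph is a vertex set whose removal leaves two mutually non-adjacent parts, each of size at most $2p/3$. A closed connected surface has *Euler genus* $g$ if its Euler characteristic is $2-g$.

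**Lemma 1.** *The following hold for simple undirected graphs.*

1. *([9]) There is a constant $c_0$ such that every $p$-vertex graph with more than $c_0q^2p$ edges contains a subdivision of $K_q$.*
2. *([10]; see [11, Theorem 1]) For integers $\ell,q\ge1$, a graph with $p\ge2$ vertices has a $K_q$ minor of depth $O(\ell\log p)$ or a balanced separator of size $O(p/\ell+\ell q^2\log p)$.*
3. *([11, Lemma 12]) Let $A\ge1$. If, for all $p$, every $p$-vertex subgraph has a balanced separator of size at most $Ap^{4/5}$, then the average degree is $O(A^6)$.*

**Loop-erased Walks:** Let $P\ge0$ have spectral radius below one. The weight of a walk $i_0,\dots,i_l$ is $\prod_a p_{i_{a-1}i_a}$. Thus $G=(I-P)^{-1}$ records the total weight of the walks between any two nodes. Erasing the loops of a walk $\omega$ in the order in which they appear gives a path $\mathrm{LE}(\omega)$.

**Lemma 2 ([8, Theorem 6.1]).** *For distinct nodes $i_1,\dots,i_k$ and distinct nodes $s_1,\dots,s_k$,*
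$$\det[G_{i_as_b}]=\sum_\pi\operatorname{sgn}(\pi)\sum_{\omega_1,\dots,\omega_k}\ \prod_a\operatorname{weight}(\omega_a).$$
*Here $\pi$ ranges over permutations of $[k]$, each $\omega_a$ runs from $i_a$ to $s_{\pi(a)}$, and $\omega_b$ avoids $\mathrm{LE}(\omega_a)$ whenever $a<b$. The two lists of nodes may overlap.*

## III. APPROXIMATE CLUSTERS IN THE FJ MODEL

### A. FJ model

Let $\mathcal H$ be a connected simple undirected graph on the agents $\mathcal V=[n]$, called the *contact graph*. A *network on $\mathcal H$* consists of stubbornness values $\beta_i\in[0,1]$ and a row-stochastic matrix $W$, with $w_{ij}=0$ unless $i=j$ or $ij$ is an edge of $\mathcal H$. A contact may carry influence in both directions, in one, or in neither. With $\beta=\operatorname{diag}(\beta_i)$, opinions evolve as
$$\mathbf x(k+1)=(I-\beta)W\mathbf x(k)+\beta\mathbf x(0).\tag{1}$$

The interaction digraph has an edge $(j,i)$ when $w_{ij}>0$. An agent is *stubborn* if $\beta_i>0$, and *oblivious* if no stubborn agent has a path to it. An *oblivious iSCC* is a strongly connected component of oblivious agents that no edge enters. As in [4], we assume throughout the standard condition for convergence.

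**Assumption 1.** Every oblivious iSCC is aperiodic.

Let $m$ be the number of stubborn agents plus the number of oblivious iSCCs. Each oblivious iSCC reaches consensus on a convex combination of its own initial opinions. We may make one of its members fully stubborn, with this value as its initial opinion, without changing any final opinion. The new initial opinion still ranges over all of $[0,1]$, independently of the others.

Hence we may assume that there is a set $\mathcal S$ of $m$ stubborn agents and that no agent is oblivious. Then $P=(I-\beta)W$ has spectral radius below one, and the final opinions are
$$x_i^*=\sum_{s\in\mathcal S}v_{is}\,x_s(0),\qquad v_{is}=G_{is}\beta_s.\tag{2}$$
Each row $\mathbf v_i$ of $V=[v_{is}]$ is a probability vector. It is the law of the endpoint of a walk from $i$ which, at each agent $j$, stops with probability $\beta_j$ and otherwise moves according to $W$.

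### B. Approximate opinion clusters

**Definition 1.** A set $\mathcal C\subseteq\mathcal V$ is an *$\varepsilon$-opinion cluster* if $|x_i^*-x_j^*|\le\varepsilon$ for all $i,j\in\mathcal C$ and all $\mathbf x(0)\in[0,1]^n$. The least number of such sets that partition $\mathcal V$ is denoted by $N_\varepsilon$.

The case $\varepsilon=0$ gives the opinion clusters of [4]. As there, one partition must serve for all initial opinions. By (2),
$$\max_{\mathbf x(0)\in[0,1]^n}|x_i^*-x_j^*|=\tfrac12\|\mathbf v_i-\mathbf v_j\|_1.$$

Call $X\subseteq\mathcal V$ *separated* if $\|\mathbf v_i-\mathbf v_j\|_1>\varepsilon$ for all distinct $i,j\in X$. If $X$ is a maximal separated set, assigning each agent to its nearest member of $X$ gives
$$N_\varepsilon\le|X|.\tag{3}$$

**Example 1.** Consider a path with fully stubborn ends, in which every other agent averages its two neighbours. Then $N_0=n$, while $N_\varepsilon\le\lceil1/\varepsilon\rceil$.

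Next, take $m$ fully stubborn agents and, for each pair of them, one follower who averages that pair. The contact graph has average degree below four, but $N_\varepsilon\ge\binom m2$ for $\varepsilon<1/2$. Thus sparsity alone does not give a linear bound.

## IV. CONDITIONS FOR A LINEAR NUMBER OF CLUSTERS

### A. Formation of approximate opinion clusters

The second network in Example 1 has a large clique minor. Excluding such minors is sufficient for a linear bound.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $h\ge3$ and $0<\varepsilon<1$, and let $\mathcal H$ have no $K_h$ minor. Then every network on $\mathcal H$ satisfying Assumption 1 has*
$$N_\varepsilon\le m\,\exp\big((h/\varepsilon)^c\big).$$

**Remark 1.** The partition depends on $W$ and $\beta$, but the bound on its size does not. The proof shows that a constant fraction of any separated set is approximately dominated by $O(m)$ vectors of bounded mass. It also shows that each such vector approximately dominates only boundedly many separated rows. This second step rests on an inequality of separate interest: every $k\times k$ minor of $V$ is at most $h^{O(k)}$ times the largest term in its permutation expansion (Lemma 4).

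### B. A necessary and sufficient condition

For a class $\mathcal F$ of connected graphs, let $N_\varepsilon(\mathcal F,m)$ be the largest $N_\varepsilon$ over networks on members of $\mathcal F$ with at most $m$ stubborn agents, counted as in Sec. III-A. No closure property of $\mathcal F$ is assumed.

**Theorem 2.** *Fix $\mathcal F$ and $0<\varepsilon<1$. With constants depending on these data, exactly one of the following holds.*

- *C1. Some $K_h$ is a minor of no member of $\mathcal F$, and $N_\varepsilon(\mathcal F,m)=O(m)$.*
- *C2. Every $K_h$ is a minor of some member of $\mathcal F$, and $N_\varepsilon(\mathcal F,m)=2^{\Theta(m)}$ as $m\to\infty$.*

*The lower bound in C2 holds even if every contact must have positive weight in both directions.*

**Remark 2.** Planar graphs and graphs of bounded treewidth satisfy C1. Cubic graphs and three-dimensional grids satisfy C2. No class has an intermediate growth rate such as $m\log m$ or $m^2$. The proof of C2 also applies to $K_{h-2,N}$, which has no $K_h$ minor. Hence the factor multiplying $m$ in Theorem 1 must grow at least exponentially in $h$.

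### C. Networks on surfaces

A separate, geometric argument gives explicit constants.

**Theorem 3.** *Let $0<\varepsilon<1$, and let $\mathcal H$ embed in a closed surface of Euler genus $g$. Then every network on $\mathcal H$ satisfying Assumption 1 has*
$$N_\varepsilon\le 65(m+g)/\varepsilon^2.$$
*For every $m\ge3$, some network on a planar graph has $N_\varepsilon\ge\lfloor m/3\rfloor/(2\varepsilon^2)$.*

### D. Time complexity of identifying the clusters

The proofs bound the size of every separated set, so a greedy choice of $X$ in (3) attains the upper bounds. Computing $V$ takes $O(n^3)$ arithmetic operations, and the greedy pass takes $O(nm|X|)$. Neither $h$ nor an embedding needs to be known.

### E. Discussion

The LTP condition of [4] yields $m$ clusters by routing all influence on each group through one agent. Theorem 1 yields $O(m)$ approximate clusters without any such agent. The reason is that routes of influence in a minor-free graph must often meet, and opinions are mixed wherever they do.

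The conclusion is an approximate form of multiconsensus. Distinct clusters need not be far apart, as the path in Example 1 shows. Also, Theorem 2 concerns the worst case over weights, and a particular weighting of a graph with large minors may have few clusters.

## V. CONCLUSIONS

For a class of connected contact graphs, excluding a minor is necessary and sufficient for the FJ model to have a linear number of approximate echo chambers under all weights. In the planar case, the dependence on both $m$ and $\varepsilon$ is determined up to a constant. For general excluded minors, we do not claim that the dependence on $\varepsilon$ is optimal. Whether it can be made polynomial for each fixed $h$ remains open.

## APPENDIX

**Proof of Theorem 1:** Throughout this proof, $\mathcal H$ has no $K_h$ minor.

If $v_{is}>0$, choose a walk from $i$ to $s$ with probability proportional to its weight, and let $\gamma_{is}$ be its loop erasure. This is a random path in $\mathcal H$. Two independent such paths satisfy
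$$\Pr[\gamma_{is}\cap\gamma_{jt}\ne\emptyset]\le\frac{v_{it}v_{js}}{v_{is}v_{jt}}.\tag{4}$$
Indeed, the right side is one if $i=j$ or $s=t$. Otherwise, dropping the negative term in Lemma 2 gives $v_{is}v_{jt}-v_{it}v_{js}\le v_{is}v_{jt}\Pr[\gamma_{is}\cap\gamma_{jt}=\emptyset]$.

A *drawing* of a simple graph $B$ assigns an agent $\varphi(a)$ to each vertex $a$, not necessarily injectively. To each edge $ab$ it assigns a connected vertex set of $\mathcal H$ containing $\varphi(a)$ and $\varphi(b)$. A *crossing* is a pair of edges with no common end whose sets meet. The next lemma is a version of the crossing lemma [12]. Similar versions for minor-free graphs appear in [13].

**Lemma 3.** *There is $\sigma=O(h^4)$, with $\sigma\ge1$, such that every drawing of a graph with $p$ vertices and $e\ge2\sigma p$ edges has at least $e^3/(8\sigma^2p^2)$ crossings.*

*Proof.* By Lemma 1(1), choose $\sigma$ so that more than $\sigma p$ edges force a subdivision of $K_{h^2}$. This contains a subdivision of $K_h$ in which every edge becomes a path with at least three edges.

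Suppose the latter is drawn without crossings. For each branch vertex $a$, let $U_a$ be the union of the sets of its incident edges. Let $M_{ab}$ be the union of the sets of the remaining edges of the $a$–$b$ path. All these unions are connected. The $U_a$ are pairwise disjoint, and so are the $M_{ab}$. Moreover, $M_{ab}$ meets $U_a$ and $U_b$ but no other $U_c$. This gives a $K_h$ minor of $\mathcal H$, a contradiction.

Deleting one edge per crossing now shows that every drawing has at least $e-\sigma p$ crossings. Retain each vertex independently with probability $\theta=2\sigma p/e$. Taking expectations, the number $\mathrm{cr}$ of crossings satisfies $\theta^4\mathrm{cr}\ge\theta^2e-\theta\sigma p=\theta^2e/2$, as required. ∎

**Lemma 4.** *Put $L=864\sigma^2$. Every $k\times k$ submatrix $M$ of $V$ satisfies*
$$|\det M|\le L^k\max_\pi\prod_aM_{a\pi(a)}.$$

*Proof.* Draw the bipartite graph of the positive entries of $M$ using independent paths $\gamma_{is}$. By Lemma 2,
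$$|\det M|\le\sum_\pi\Pr[\text{the matching }\pi\text{ has no crossing}]\prod_aM_{a\pi(a)},$$
where the sum is over perfect matchings. It suffices to show that any drawing has at most $L^k$ crossing-free perfect matchings. The analogous fact for plane drawings is in [12]. We use the encoding method of [14].

Fix such a matching, and start with all edges available. Repeatedly examine the available edge that crosses the most available edges, breaking ties by a fixed order. If it is not in the matching, delete it. If it is in the matching, record the current number of available edges, and then delete it together with all edges crossing it.

Every edge of the matching is eventually examined, so we record $k$ numbers $e_1>\dots>e_k\ge1$. They determine the matching, because they allow the process to be replayed.

Put $e_*=4\sigma k$. We claim that $e_u\le e_*^2/u$ for all $u$. This holds for $u=1$ because $e_1\le k^2$. If $e_u<e_*$, then $e_{u+1}<e_*\le e_*^2/k$. If $e_u\ge e_*$, Lemma 3 shows that the examined edge crosses at least $e_u^2/e_*^2$ available edges. Then $1/e_{u+1}\ge1/e_u+1/e_*^2$, which completes the induction.

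Set $e_{k+1}=0$. The positive integers $d_u=e_u-e_{u+1}$ satisfy
$$\sum_uu^2d_u=\sum_u(2u-1)e_u\le2ke_*^2=32\sigma^2k^3.$$
The cubes $\prod_u(d_u-1,d_u]$ are disjoint and lie in the simplex defined by this inequality. Their number is therefore at most its volume, $(32\sigma^2k^3)^k/(k!)^3$. This is at most $L^k$, since $k!\ge(k/3)^k$. ∎

Lemma 4 remains valid when columns are rescaled by nonnegative factors or repeated. We use it to bound the number of separated rows that lie approximately below one vector.

**Lemma 5.** *Let $R\ge1$, and let $\nu\ge0$ satisfy $\|\nu\|_1\le R$. If $X$ is separated and $\sum_s(v_{is}-\nu_s)_+\le\varepsilon/4$ for all $i\in X$, then $|X|\le\exp((hR/\varepsilon)^{O(1)})$.*

*Proof.* Assume $N=|X|\ge2$. Increase $\nu$ so that it is positive and $\|\nu\|_1=R$, doubling $R$ if necessary. Put
$$\eta=\varepsilon/(4R),\qquad y_i(s)=v_{is}/\nu_s,\qquad \bar y_i=\min(y_i,1).$$
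For $s$ drawn from $\nu/R$, we have $\mathbb E\,y_i\le1$, and $\mathbb E|\bar y_i-\bar y_j|\ge2\eta$ for distinct $i,j\in X$.

Draw $d=\lceil2\eta^{-2}\log N\rceil\le3\eta^{-2}\log N$ independent samples, and regard $y_i$ as a vector in $\mathbb R^d$. By Hoeffding's inequality, with probability at least $7/8$,
$$\|\bar y_i-\bar y_j\|_1\ge\eta d\quad\text{for all distinct }i,j\in X.\tag{5}$$
With probability at least $1/2$, we have $\sum_i\|y_i\|_1\le2Nd$. Fix a sample with both properties. At least $N/2$ agents then have $\|y_i\|_1\le4d$.

Let $T=576\eta^{-4}$. For each of these agents, at most $4d/T$ coordinates exceed $T$. For $\theta\le1/2$, the entropy bound shows that $[d]$ has at most $\exp(2\sqrt\theta\,d)$ subsets of size at most $\theta d$. For $\theta=4/T$, this number is at most $\sqrt N$. Hence a set $Y$ of at least $\sqrt N/2$ agents have the same set of coordinates exceeding $T$.

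Those coordinates contribute nothing to (5) within $Y$. Setting them to zero gives vectors $y_i'\in[0,T]^d$, $i\in Y$, at pairwise Euclidean distance at least $\eta\sqrt d$.

By Lemma 4, all $k\times k$ minors of the matrix with rows $y_i'$ are at most $(LT)^k$ in absolute value. Take $k=\lceil48L^2T^2/\eta^2\rceil$. By the Cauchy–Binet formula, any $k$ rows span a parallelepiped of volume at most
$$\binom dk^{1/2}(LT)^k\le\big(LT\sqrt{3d/k}\big)^k\le\big(\eta\sqrt d/4\big)^k.$$

Successively select rows at distance more than $\eta\sqrt d/4$ from the span of those already selected. Fewer than $k$ can be selected. Thus all rows lie within $\eta\sqrt d/4$ of a subspace of dimension below $k$. Their projections have norm at most $T\sqrt d$ and are at least $\eta\sqrt d/2$ apart. Comparing volumes of balls gives $\sqrt N/2\le(1+4T/\eta)^k$, which proves the lemma. ∎

We next construct the dominating vectors. Give $\Omega=\mathcal S\times(0,1]$ the product of counting and Lebesgue measure, and call its points *sites*. For a site $a=(s,\tau)$ and an agent $i$, put
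$$f_a(i)=v_{is}/\tau,\qquad A_i=\{a\in\Omega:f_a(i)\ge1\}.$$
Then $\Omega$ has measure $m$, and each $A_i$ has measure one.

**Lemma 6.** *Let $\Pi\subset\Omega$ be finite and let $\kappa\ge1$. Call an agent $i$ tame if $\sum_{a\in\Pi}f_a(i)^2\le\kappa$. Let $B$ be the graph on $\Pi$ in which two sites are adjacent if both lie in $A_i$ for some tame $i$. Then $\Pi$ can be ordered so that every site has at most $D=(h\kappa)^{O(1)}$ later neighbours.*

*Proof.* As in [13], we pass from crossings to separators. Suppose $B$ has a $K_q$ minor of depth $r$, with $q\ge8\sigma$. Join the centres of every two branch sets by a path with at most $2r+1$ edges inside those two sets.

For each such path and each edge $ab$ on it, choose a tame agent $i$ with $a,b\in A_i$, and create two *legs* $(i,a)$ and $(i,b)$. There are at most $(2r+1)q^2$ legs, counted with multiplicity. Each site occurs in at most $2q$ of them.

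Give each leg $(i,(s,\tau))$ an independent copy of $\gamma_{is}$. Taking unions along the chosen paths gives a drawing of $K_q$. By (4), two distinct legs $(i,a)$ and $(j,b)$ meet with probability at most
$$\frac{f_b(i)f_a(j)}{f_a(i)f_b(j)}\le f_b(i)f_a(j)\le\frac{f_b(i)^2+f_a(j)^2}{2}.$$
Summing over pairs and using tameness, the expected number of crossings is at most $(2r+1)\kappa q^3$. By Lemma 3, there are always at least $q^4/(512\sigma^2)$ crossings. Therefore $q\le512\sigma^2\kappa(2r+1)$.

Apply Lemma 1(2) to any $p$-vertex subgraph of $B$, with $\ell=\lceil p^{1/5}\rceil$ and $q$ a sufficiently large constant multiple of $\sigma^2\kappa\ell\log p$. The minor has just been ruled out. So there is a balanced separator of size $O(\sigma^4\kappa^2p^{4/5})$. By Lemma 1(3), every subgraph has average degree $(h\kappa)^{O(1)}$. Repeatedly removing a site of minimum degree gives the order. ∎

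We finish with a two-sample argument in the spirit of Haussler's packing lemma [15]. Let $X$ be separated, with $N=|X|$. Put $\lambda=100/\varepsilon$ and $\kappa=\lambda^4$.

Let $\Pi$ be a Poisson process on $\Omega$ of intensity $\lambda$, ordered as in Lemma 6 by a rule depending only on $\Pi$. Place each site independently in $\Pi_2$ with probability $1/\lambda$, and otherwise in $\Pi_1$. Then $\Pi_2$ is a Poisson process of intensity one, independent of $\Pi_1$.

*Step 1: most agents are good.* Call $i\in X$ *good* if it is tame and $\Pi\cap A_i$ is nonempty with its first site in $\Pi_1$.

The sites with $f_a(i)>\lambda^2$ have measure $\lambda^{-2}$, so $\Pi$ contains one with probability at most $1/\lambda$. The sum of $f_a(i)^2$ over the other sites of $\Pi$ has expectation at most
$$\lambda\sum_{s:\,v_{is}>0}\int_{v_{is}/\lambda^2}^\infty\frac{v_{is}^2}{\tau^2}\,d\tau=\lambda^3.$$
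Hence $i$ fails to be tame with probability at most $2/\lambda$. The set $\Pi\cap A_i$ is empty with probability $\exp(-\lambda)$, and it has a first site in $\Pi_2$ with probability at most $1/\lambda$. So $i$ fails to be good with probability at most $4/\lambda$.

*Step 2: good agents occupy few cells.* Partition $X$ into *cells* according to the set $\Pi_1\cap A_i$. For good $i$, the set $\Pi\cap A_i$ is a clique of $B$. It therefore consists of its first site and some later neighbours of that site. Thus at most $2^D|\Pi|$ cells contain a good agent.

Let $\mathcal Q$ be such a cell. By tameness, its common set $\Pi_1\cap A_i$ has at most $\kappa$ sites. This set contains the first site of every good member of $\mathcal Q$. Consequently, the sets $\Pi\cap A_i$ of all good $i\in\mathcal Q$ together contain at most $\kappa(D+1)$ sites.

*Step 3: each cell has a dominating vector.* Put $R=\lambda\kappa(D+1)$. For any cell $\mathcal Q$, let $Z_{\mathcal Q}$ consist of the points of $\Omega$ that lie in $A_i$ for at least $|\mathcal Q|/R$ agents $i\in\mathcal Q$. This set is determined by $\Pi_1$ and has measure at most $R$. It has the form $\{(s,\tau):\tau\le\nu_s\}$ for some $\nu\ge0$ with $\|\nu\|_1\le R$. For $i\in\mathcal Q$, the measure of $A_i\setminus Z_{\mathcal Q}$ is
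$$\xi_i=\sum_s(v_{is}-\nu_s)_+\le1.$$

Call $i$ *exposed* if $\Pi_2$ meets $A_i\setminus Z_{\mathcal Q}$. A single site exposes fewer than $|\mathcal Q|/R$ members of $\mathcal Q$. By Step 2, at most $|\mathcal Q|/\lambda$ good members are exposed. By Step 1, the expected total number of exposed agents is therefore at most $5N/\lambda$.

On the other hand, given $\Pi_1$, agent $i$ is exposed with probability $1-\exp(-\xi_i)\ge\xi_i/2$. Hence $\sum_i\mathbb E\,\xi_i\le10N/\lambda=\varepsilon N/10$.

*Step 4: counting.* In expectation, at most $0.4N$ agents have $\xi_i>\varepsilon/4$, and at most $0.04N$ are not good. By Lemma 5, each cell contains at most $\exp((hR/\varepsilon)^{O(1)})$ of the remaining agents. Since $\mathbb E|\Pi|=\lambda m$,
$$N/2\le\lambda m\,2^D\exp\big((hR/\varepsilon)^{O(1)}\big).$$
Both $D$ and $R$ are $(h/\varepsilon)^{O(1)}$, so the theorem follows from (3). ∎

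**Proof of Theorem 2:** **(Sufficiency)** Theorem 1 gives the bound in C1. For any network, comparing volumes of $\ell_1$ balls and using (3) gives $N_\varepsilon\le(1+2/\varepsilon)^m$. This is the upper bound in C2.

**(Necessity)** Suppose $\mathcal F$ excludes no clique minor. Put $q=\lceil4^{1/(1-\varepsilon)}\rceil$ and $b=\lfloor m/q\rfloor$, and assume $b\ge1$. A Hamming ball of radius $\varepsilon b$ in $[q]^b$ contains at most $2^bq^{\varepsilon b}$ words. Greedy selection therefore gives $N\ge2^b$ words at pairwise distance more than $\varepsilon b$.

Identify $[b]\times[q]$ with a subset of $[m]$. Associate with a word $u$ the uniform distribution $\mathbf p_u$ on $\{(a,u_a):a\in[b]\}$. Distinct selected words satisfy $\frac12\|\mathbf p_u-\mathbf p_{u'}\|_1>\varepsilon$.

Choose $\mathcal H\in\mathcal F$ with a $K_{m+N}$ minor. Since $\mathcal H$ is connected, we may take the branch sets to partition $\mathcal V$. Label them by the indices $s\in[m]$ and the selected words, and choose a rooted spanning tree in each.

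- In the set labelled $s$, make the root fully stubborn, and let every other agent copy its parent.
- In the set labelled $u$, send $\mathbf p_u(s)$ units of flow, for each $s$, from the root along the tree and across an edge into the set labelled $s$. Agents carrying flow weight their neighbours in proportion to the outgoing flow. The other agents copy their parents.

No agent is oblivious, and the root labelled $u$ has row $\mathbf p_u$. Hence $N_\varepsilon\ge2^{\lfloor m/q\rfloor}$. Since $V$ is continuous in $W$, the strict inequalities persist when every contact receives a sufficiently small additional weight in both directions. ∎

**Proof of Theorem 3:** We first record a form of the all-minors matrix-tree theorem [16]. Let each agent $i$ independently point to $j$ with probability $p_{ij}$, or become a root with probability $\beta_i$. Condition on the absence of cycles, including loops. The result is a spanning forest with at most $m$ trees, each rooted at a stubborn agent. Let $\hat V_{is}$ be the indicator that $i$ has root $s$.

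**Lemma 7.** *For every square submatrix, $\det V[\alpha,\alpha']=\mathbb E\det\hat V[\alpha,\alpha']$.*

*Proof.* Consider
$$Q=\big[\,I-P,\ -\beta[\mathcal V,\mathcal S]\,\big]=(I-P)\,[\,I,\ -V\,].$$
Take the columns $\mathcal V\setminus\alpha$ of its first block and the columns $\alpha'$ of its second. The resulting minor is $\pm\det(I-P)\det V[\alpha,\alpha']$, with a sign depending only on the index sets.

Before conditioning, $Q$ is the mean of the corresponding matrix built from the random choices. That matrix has independent rows, so its minors commute with expectation. If the choices contain a cycle, the rows on the cycle sum to zero. If they form a forest, the first block has determinant one and the minor is $\pm\det\hat V[\alpha,\alpha']$.

Empty index sets show that $\det(I-P)$ is the probability of a forest. Dividing by it proves the lemma. ∎

**(Upper bound)** Extend the embedding of $\mathcal H$ to a triangulation of the surface $\Sigma$, adding vertices and edges. Each new vertex becomes a non-stubborn agent that copies a neighbour closer to the original agents. The original rows of $V$ are unchanged. Extend $i\mapsto\mathbf v_i$ affinely over each face, to obtain a map $F:\Sigma\to\mathbb R^{\mathcal S}$. Distances in $\mathbb R^{\mathcal S}$ are measured in $\ell_1$.

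*Step 1: a maximum principle.* If an open set $U\subset\Sigma$ contains no stubborn agent, then
$$F(\overline U)\subseteq\operatorname{conv}F(\partial U).\tag{6}$$
To prove this, consider a component of $\{\mathbf z^TF>t\}$, for any $\mathbf z$ and $t$. The maximum of $\mathbf z^TF$ on this component is attained at an agent. If that agent is non-stubborn, its value is an average over its in-neighbours. An in-neighbour with at least this value lies in the same component, so all in-neighbours attain the maximum there. Repeating the argument, we reach a stubborn agent in the component.

If (6) failed, a separating hyperplane would give such a component inside $U$, a contradiction.

*Step 2: the total area is small.* Define
$$\mathcal A(U)=\sum_{s,t\in\mathcal S}\int_U|dF_s\wedge dF_t|.$$
On a face with vertex set $\alpha$, the $(s,t)$ term is the area of a plane triangle, namely $\frac12|\det[V[\alpha,s],V[\alpha,t],\mathbb 1]|$. The columns of $V$ sum to $\mathbb 1$, as do those of $\hat V$. By Lemma 7, this term equals
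$$\tfrac12\big|\mathbb E\det[\hat V[\alpha,s],\hat V[\alpha,t],\mathbb 1]\big|.$$
The last determinant is $\pm1$ if the three agents have distinct roots, two of which are $s$ and $t$. Otherwise it is zero. Hence $\mathcal A(\Sigma)\le3\,\mathbb E\,T$, where $T$ counts the faces whose vertices lie in three different trees.

Fix a forest with $T>0$. Whenever the ends of an edge lie in different trees, join the centres of its two incident faces across that edge. The resulting graph has $T$ vertices of degree three, and its other vertices have degree two. Its Euler characteristic is thus $-T/2$.

Each component of its complement contains a tree of the forest. So there are at most $m$ components, and each has Euler characteristic at most one. Therefore $2-g\le m-T/2$, which gives
$$\mathcal A(\Sigma)\le6(m+g).\tag{7}$$

*Step 3: thick agents.* The rest of the argument is modelled on the thick–thin decomposition of hyperbolic surfaces. Let $X$ be separated, with $|X|\ge2$. For $i\in X$, put $\rho_i=\|F-\mathbf v_i\|_1$, and let $U_i(r)$ be the component of $\{\rho_i<r\}$ that contains $i$. The sets $\{\rho_i<\varepsilon/2\}$ are disjoint.

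The function $\rho_i$ is affine on the faces of a subdivision of the triangulation. Call $r\in(0,\varepsilon/2)$ *regular* if it is not the value of $\rho_i$ at a vertex of this subdivision. For regular $r$, the boundary $\partial U_i(r)$ is a nonempty union of disjoint two-sided simple closed curves that contain no agent.

Let $\ell_i(r)=\sum_t\int_{\partial U_i(r)}|dF_t|$ be the total length of their images. On each face of the subdivision, $d\rho_i=\sum_s\pm dF_s$. The coarea formula therefore gives
$$\int_0^{\varepsilon/2}\ell_i(r)\,dr\le\sum_t\int_{\{\rho_i<\varepsilon/2\}}|d\rho_i\wedge dF_t|\le\mathcal A(\{\rho_i<\varepsilon/2\}).$$

Call $i$ *thin* if $\ell_i(r_i)\le\varepsilon/2$ for some regular $r_i\in(\varepsilon/4,\varepsilon/2)$, and *thick* otherwise. Each thick agent accounts for area at least $\varepsilon^2/8$. By (7), at most $48(m+g)/\varepsilon^2$ agents are thick.

*Step 4: thin agents.* Cut $\Sigma$ along $\partial U_i(r_i)$ for all thin $i$. Each cutting curve is closed, so its image has diameter at most $\varepsilon/4$. Form a connected multigraph $\Gamma$ whose nodes are the resulting regions and whose edges are the curves. Each thin agent has its own node $U_i(r_i)$.

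The curves outside a spanning tree of $\Gamma$ do not jointly disconnect $\Sigma$. They are thus independent in $H_1(\Sigma;\mathbb Z_2)$, which has dimension $g$. So $\Gamma$ has cycle rank at most $g$.

Mark the nodes that contain stubborn agents, and repeatedly delete unmarked leaves. Every deleted node lies in a part of $\Sigma$ that has no stubborn agent and is bounded by one curve. By (6), the closure of this part has an image of diameter at most $\varepsilon/4$. Since $r_i>\varepsilon/4$, no node $U_i(r_i)$ is deleted.

Call a remaining node *special* if it is marked or has degree at least three. The remaining graph has at most $m$ leaves and cycle rank at most $g$. It therefore has at most $m+2g$ nodes of degree at least three, and at most $2(m+g)$ special nodes. The other nodes have degree two. Suppressing them shows that they form at most $3(m+g)$ paths.

Each such path, together with the deleted trees attached to it, is a part of $\Sigma$ that has no stubborn agent and is bounded by two curves. By (6), its image lies within $\varepsilon/4$ of a segment of length at most two. Members of $X$ in this part have nearest points on the segment that are more than $\varepsilon/2$ apart. There are thus at most $4/\varepsilon+1\le5/\varepsilon$ of them.

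Altogether,
$$|X|\le\frac{48(m+g)}{\varepsilon^2}+2(m+g)+\frac{15(m+g)}{\varepsilon}\le\frac{65(m+g)}{\varepsilon^2},$$
and (3) gives the upper bound.

**(Lower bound)** Put $q=\lceil1/\varepsilon\rceil-1$. Take the planar triangular grid whose agents are the vectors $u\in\mathbb Z_{\ge0}^3$ with coordinate sum $q$. Make its three corners fully stubborn. Every other agent $u$ has two positive coordinates $a$ and $b$. Let it average its neighbours $u\pm(\mathbf e_a-\mathbf e_b)$, where $\mathbf e_a$ is a standard basis vector.

No agent is oblivious, because an extreme point of the set of oblivious agents could not be such a midpoint. The vectors $u/q$ solve the steady-state equations, so $\mathbf v_u=u/q$. Distinct agents satisfy $\frac12\|\mathbf v_u-\mathbf v_{u'}\|_1\ge1/q>\varepsilon$, and there are $\binom{q+2}2\ge1/(2\varepsilon^2)$ agents.

Take $\lfloor m/3\rfloor$ disjoint copies, add the remaining stubborn agents, and connect the contact graph by bridges of weight zero. This gives the stated bound. ∎
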